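# The Discrepancy Principle for the Minimal Error Method: The Constant √2 and an Exact Threshold for Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the tangential cone condition, the minimal error method for nonlinear ill-posed equations is known to be a regularization method if it is stopped by the discrepancy principle with a constant $\tau$ above a bound that is at least 2. We ask how small $\tau$ may be. If the usual range condition holds as well, then every $\tau>\sqrt2$ gives convergence as the noise level tends to zero, and the optimal order under Hölder source conditions with exponent at most $\frac12$. For steepest descent every $\tau>1$ does so. The constant $\sqrt2$ cannot be lowered for any linear operator with non-closed range. For such operators and generic solutions we find the exact threshold between order optimality and an unbounded worst-case error. It depends on the solution, through the limiting oscillation of the noise free residuals.

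**Keywords:** *Ill-posed problems, minimal error method, steepest descent method, discrepancy principle, Moreau envelope*

**AMS subject classification:** 65 J 15, 65 J 20, 47 A 52

## 1. Introduction

We deal with an ill-posed equation

$$F(x)=y \tag{1.1}$$

between real Hilbert spaces $X$ and $Y$, for which only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Starting from $x_0^\delta=x_0$, we iterate

$$x_{k+1}^\delta=x_k^\delta+\alpha_ks_k,\qquad s_k=-F'(x_k^\delta)^*r_k^\delta,\qquad r_k^\delta=F(x_k^\delta)-y^\delta . \tag{1.2}$$

The *steepest descent method* and the *minimal error method* are given by

$$\alpha_k=\frac{\|s_k\|^2}{\|F'(x_k^\delta)s_k\|^2}\qquad\text{and}\qquad\alpha_k=\frac{\|r_k^\delta\|^2}{\|s_k\|^2}, \tag{1.3}$$

respectively. For exact data the superscript is omitted. The *discrepancy principle* stops at the first index $k_*$ with

$$\|r_{k_*}^\delta\|\le\tau\delta , \tag{1.4}$$

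and we put $k_*=\infty$ if there is none.

Throughout, balls are open, $F'$ is Lipschitz continuous on $\mathcal B_\rho(x_0)\subset\mathcal D(F)$, and (1.1) is solvable in $\mathcal B_{\rho/2}(x_0)$. We also assume that the tangential cone condition

$$\|F(x)-F(\tilde x)-F'(x)(x-\tilde x)\|\le\eta\,\|F(x)-F(\tilde x)\| \tag{1.5}$$

holds in $\mathcal B_\rho(x_0)$ with some $\eta<\frac12$. It is known (see [15, 17] and [13: Section 3.4]) that the noise free iterates of either method then converge to a solution $x_*\in\mathcal B_\rho(x_0)$; the iteration ends if $r_k=0$. It is also known that $x_{k_*}^\delta\to x_*$ as $\delta\to0$, provided that $\tau>2\frac{1+\eta}{1-2\eta}$, that is,

$$\frac1\tau+\frac\eta\tau+\eta<\frac12 . \tag{1.6}$$

Let $x^\dagger$ be the solution closest to $x_0$, and put $K=F'(x^\dagger)$ and $\mathcal A=K^*K$. Neubauer and Scherzer [15] proved a noise free convergence rate for both methods at once. They used the range condition

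$$F'(x)=R_xK,\qquad\|R_x-I\|\le C\|x-x^\dagger\|\qquad(x\in\mathcal B_\rho(x_0)) \tag{1.7}$$

with bounded linear operators $R_x$, and the case $\nu=\frac12$ of the source condition

$$x^\dagger-x_0=\mathcal A^\nu w . \tag{1.8}$$

In computations one prefers $\tau$ close to 1, whereas (1.6) requires $\tau>2$ even for linear problems. For Landweber iteration, Hanke [8] showed that the factor 2 is not needed. One can also avoid it by shortening the steps (1.3), for instance with the help of $\delta$ and $\eta$ (see [12, 14]). For the unshortened minimal error step, however, the recent condition in [12: Theorem 3.1] is again (1.6). For the conjugate gradient version of the minimal error method the discrepancy principle has to be replaced by another rule [7]. A dependence of the admissible $\tau$ on the step size has recently been observed for stochastic gradient descent [11]. The question which $\tau$ are admissible for the minimal error method itself does not seem to have been raised.

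We show in Section 2 that, for sufficiently small $\delta$, condition (1.6) can be replaced by

$$\frac1{\tau^2}+\frac\eta\tau+\eta<\frac12 , \tag{1.9}$$

where $\eta$ need only be valid near $x_*$. Under (1.7) it follows that every $\tau>\sqrt2$ is admissible for the minimal error method, and every $\tau>1$ for steepest descent. The optimal order is retained for $0<\nu\le\frac12$.

In Section 3 we treat linear operators with non-closed range. For each of them and each $\tau<\sqrt2$, the minimal error method fails on an open set of solutions. So the two methods, which are treated alike in [15], differ in this respect. For a generic solution the exact threshold is

$$\tau_*=\Big(1+\liminf_{k\to\infty}\frac{\|r_{k+1}\|^2}{\|r_k\|^2}\Big)^{1/2}\in(1,\sqrt2\,], \tag{1.10}$$

where $r_k$ are the *noise free* residuals. Section 4 contains two examples. For Gaussian deconvolution, no $\tau\le1.08$ is admissible for any compactly supported $x^\dagger-x_0\ne0$.

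We do not decide the borderline case $\tau=\tau_*$. Nor do we claim that (1.9) is sharp for $\eta>0$, or that (1.10) extends to nonlinear problems.

## 2. A convergence result

Let $M$ be a bound for $\|F'\|$ on $\mathcal B_\rho(x_0)$. If $s_k\neq0$, both step sizes are defined, and the Cauchy–Schwarz inequality gives

$$M^{-2}\le\alpha_k\le\|r_k^\delta\|^2/\|s_k\|^2 . \tag{2.1}$$

For every $z\in X$,

$$\|x_{k+1}^\delta-z\|^2-\|x_k^\delta-z\|^2=\alpha_k\Big(\alpha_k\|s_k\|^2-2\langle F'(x_k^\delta)(x_k^\delta-z),r_k^\delta\rangle\Big). \tag{2.2}$$

If $\bar x$ is a solution, then (1.5) implies

$$\langle F'(x_k^\delta)(x_k^\delta-\bar x),r_k^\delta\rangle\ge(1-\eta)\|r_k^\delta\|^2-(1+\eta)\delta\|r_k^\delta\| . \tag{2.3}$$

Condition (1.6) comes from the choice $z=\bar x$ in (2.2). For an inconsistent linear system one would rather take a least squares solution, as in the analysis of Polyak's step size with an underestimated optimal value [2]. For an ill-posed problem this point is in general far away or does not exist. We use instead a moving point that minimizes a Tikhonov functional centred at the current iterate. The idea of following such a Moreau envelope is due to Davis and Drusvyatskiy [3], in weakly convex optimization. We minimize along lines only, so that no weak closedness of $F$ is needed.

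**Proposition 2.1.** *Let $\bar x$ be a solution, let (1.5) hold with the constant $\eta$ in $\mathcal B_{\rho_1}(\bar x)\subset\mathcal B_\rho(x_0)$, and let $\tau$ satisfy (1.9). There is an $L\ge1$, depending only on $\tau$ and $\eta$, such that the following holds for both methods. If $m\le k_*$ and $L\|x_m^\delta-\bar x\|<\rho_1$, then the iteration is well defined up to $k_*$, this index is finite, and*

$$\|x_k^\delta-\bar x\|^2+\sum_{j=m}^{k-1}\alpha_j\|r_j^\delta\|^2\le L^2\|x_m^\delta-\bar x\|^2\qquad(m\le k\le k_*). \tag{2.4}$$

**Proof.** We drop the superscript $\delta$. Put $\varepsilon=\|x_m-\bar x\|$ and $S_k=\sum_{j=m}^{k-1}\alpha_j\|r_j\|^2$. If $\varepsilon=0$, then $k_*=m$, so let $\varepsilon>0$. Choose $t\in(1/\tau,1)$ with $\kappa=1-2(t^2+\eta t+\eta)>0$, and set

$$\beta=\frac{(t^2\tau^2-1)\delta^2}{\varepsilon^2},\qquad\ell^2=\frac{t^2\tau^2}{t^2\tau^2-1},\qquad L=\ell+\sqrt{1+2\ell^2/\kappa},$$

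$$J(z,x)=\|F(z)-y^\delta\|^2+\beta\|x-z\|^2 .$$

We show by induction that there are $z_k\in\mathcal B_{\rho_1}(\bar x)$ with

$$J(z_k,x_k)+\beta\kappa S_k\le t^2\tau^2\delta^2=\beta\ell^2\varepsilon^2,\qquad\|x_k-\bar x\|^2\le\varepsilon^2+S_k . \tag{2.5}$$

These inequalities imply

$$\|x_k-\bar x\|^2+S_k\le(L-\ell)^2\varepsilon^2, \tag{2.6}$$

and hence (2.4). For $k=m$ they hold with $z_m=\bar x$.

Let (2.5) hold for some $k<k_*$. By (1.9),

$$\frac1\tau+\frac\eta\tau+\eta<\frac12+\frac1\tau-\frac1{\tau^2}\le\frac34 .$$

Thus the right-hand side of (2.3) is at least $\frac14\|r_k\|^2$. In particular $s_k\ne0$, and (2.1) and (2.2) give the second inequality in (2.5) for $k+1$.

Since $J(x_k,x_k)=\|r_k\|^2>\tau^2\delta^2$, we have $z_k\ne x_k$. Consider $J(\cdot,x_k)$ on the line through these two points. By (2.6), the closed segment $\|z-x_k\|\le\ell\varepsilon$ of this line lies in $\mathcal B_{\rho_1}(\bar x)$. It contains $z_k$, and outside it $J(z,x_k)>\beta\ell^2\varepsilon^2$. Hence there is a stationary point $z\neq x_k$ on the line with

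$$J(z,x_k)\le J(z_k,x_k)\le t^2\|r_k\|^2 .$$

Write $p=F(z)-y^\delta$ and $d=F(x_k)-F(z)$, so that $r_k=p+d$ and $\|p\|\le t\|r_k\|$. Stationarity means that $\langle p,F'(z)(x_k-z)\rangle=\beta\|x_k-z\|^2$. Condition (1.5) at $z$ therefore yields

$$\langle p,r_k\rangle=\|p\|^2+\langle p,d\rangle\le J(z,x_k)+\eta\|p\|\,\|d\| . \tag{2.7}$$

Condition (1.5) at $x_k$ yields

$$2\langle F'(x_k)(x_k-z),r_k\rangle\ge2\|r_k\|^2-N,\qquad N=2\langle p,r_k\rangle+2\eta\|d\|\,\|r_k\| .$$

If $\|d\|\le\|r_k\|$, then (2.7) gives $N\le2(t^2+\eta t+\eta)\|r_k\|^2$. If $\|d\|>\|r_k\|$, then

$$N=\|p\|^2+\|r_k\|^2-\|d\|^2+2\eta\|d\|\,\|r_k\|\le(t^2+2\eta)\|r_k\|^2 ,$$

because $a\mapsto-a^2+2\eta a\|r_k\|$ decreases for $a\ge\|r_k\|$. In both cases $N\le(1-\kappa)\|r_k\|^2$. By (2.1) and (2.2),

$$J(z,x_{k+1})\le J(z,x_k)-\beta\kappa\alpha_k\|r_k\|^2 .$$

With $z_{k+1}=z$ the induction is complete. Each term of $S_k$ exceeds $M^{-2}\tau^2\delta^2$, so $k_*<\infty$. ■

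For steepest descent a smaller $\tau$ is possible. The argument compares two consecutive residuals, as in [6, 8].

**Lemma 2.2.** *For the steepest descent method, Proposition 2.1 remains true if (1.9) is replaced by*

$$\tau^{-2}+8\eta<1 . \tag{2.8}$$

**Proof.** Drop the superscript and put $e_k=x_k-\bar x$ and $\kappa=1-\tau^{-2}-8\eta$. Let $m\le k<k_*$ and $\|e_k\|\le\|e_m\|$. The right-hand side of (2.3) is at least $\frac\kappa2\|r_k\|^2$, so $s_k\ne0$ and $\frac\kappa2\|r_k\|^2\le\|e_k\|\,\|s_k\|$. With (2.1) this gives

$$\|x_{k+1}-x_k\|^2\le\alpha_k\|r_k\|^2\le4\kappa^{-2}\|e_k\|^2 . \tag{2.9}$$

Thus $x_{k+1}\in\mathcal B_{\rho_1}(\bar x)$ if $L\ge1+2/\kappa$.

The linearized residual $\tilde r=r_k+\alpha_kF'(x_k)s_k$ satisfies

$$\|r_k\|^2-\|\tilde r\|^2=\alpha_k\|s_k\|^2=\|\tilde r-r_k\|^2 .$$

By (1.5), $\|r_{k+1}-\tilde r\|\le\frac{\eta}{1-\eta}\|\tilde r-r_k\|\le2\eta\|r_k\|$. Put $\theta=\delta/\|r_k\|<1/\tau$. If $k+1<k_*$, then $\|\tilde r\|/\|r_k\|\ge\tau\theta-2\eta$, and hence $\|\tilde r\|^2/\|r_k\|^2\ge\tau^2\theta^2-4\eta$. Now (2.2) and (2.3) give

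$$\|e_{k+1}\|^2-\|e_k\|^2\le-(1+\tau^2\theta^2-2\theta-8\eta)\,\alpha_k\|r_k\|^2\le-\kappa\alpha_k\|r_k\|^2 .$$

By induction this holds for all steps except the last one, so $k_*<\infty$. The last step is covered by (2.9). We may take $L^2=\kappa^{-1}+4\kappa^{-2}+(1+2/\kappa)^2$. ■

We can now prove convergence. Here and below, limits and $O$-estimates for $\delta\to0$ are uniform in $y^\delta$.

**Theorem 2.3.** *Let (1.5) hold with the constant $\eta$ in some ball around $x_*$. Assume (1.9), or, for steepest descent, one of (1.9) and (2.8). Then $k_*$ is well defined and finite for small $\delta$, and $x_{k_*}^\delta\to x_*$ as $\delta\to0$.*

*If (1.7) holds, then $x_*=x^\dagger$, and the conclusion is valid for every $\tau>\sqrt2$ for the minimal error method and for every $\tau>1$ for steepest descent.*

**Proof.** Let $\rho_1$ be the radius of the ball and let $0<\varepsilon<\rho_1/L$. Let $m$ be the first index with $\|x_m-x_*\|<\varepsilon$. For $j<m$ we have $r_j\ne0$, and so $s_j\ne0$ by (2.3) with $\delta=0$. The first $m$ steps thus depend continuously on the data. For small $\delta$ we obtain $m\le k_*$ and $\|x_m^\delta-x_*\|<\varepsilon$. Estimate (2.4) gives $\|x_{k_*}^\delta-x_*\|\le L\varepsilon$.

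Now assume (1.7). By (1.5), the solutions in $\mathcal B_\rho(x_0)$ are exactly the points of $x^\dagger+\mathcal N(K)$ in this ball. Hence $x^\dagger-x_0\perp\mathcal N(K)$. Since $x_k-x_0\in\mathcal R(K^*)$, it follows that $x_*=x^\dagger$.

For $x,\tilde x\in\mathcal B_{\rho_1}(x^\dagger)$, both $F(x)-F(\tilde x)$ and $F'(x)(x-\tilde x)$ differ from $K(x-\tilde x)$ by at most $C\rho_1\|K(x-\tilde x)\|$. So for small $\rho_1$, condition (1.5) holds there with $\eta=2C\rho_1/(1-C\rho_1)$, which is arbitrarily small. ■

The next theorem shows that the smaller constants cost nothing in order. Its rate is known for Landweber iteration with small $\|w\|$ [9], and for capped step sizes with $\nu=\frac12$ [12]. The proof adapts the estimate of $\mathcal A^{-1/2}(x_k-x^\dagger)$ in [15: Lemma 2.2] to a shifted operator.

**Theorem 2.4.** *Assume (1.7) and (1.8) with $0<\nu\le\frac12$. Let $\tau>\sqrt2$ for the minimal error method and $\tau>1$ for steepest descent. Then*

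$$\|x_{k_*}^\delta-x^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big),\qquad k_*=O\big(\delta^{-2/(2\nu+1)}\big). \tag{2.10}$$

**Proof.** Drop the superscript and put $e_k=x_k-x^\dagger$. In the preceding proof choose $\varepsilon$ with $L^2\varepsilon<\rho_1$ and $CL\varepsilon\le\frac1{20}$. Then, with a fixed $m$ and for small $\delta$,

$$C\|e_k\|\le\tfrac1{20}\quad(m\le k\le k_*),\qquad16C^2\sum_{k=m}^{k_*-1}\alpha_k\|r_k\|^2\le1 .$$

Moreover, (2.4) may be restarted at any index between $m$ and $k_*$. Set

$$\gamma=\delta^{2/(2\nu+1)},\qquad H=\gamma(\mathcal A+\gamma I)^{-1},\qquad\Phi_k=\langle He_k,e_k\rangle,\qquad T=\max\{40,2\tau\}.$$

Note that $\mathcal AH=\gamma(I-H)$ and $\|H^{1/2}K^*\|\le\sqrt\gamma$. By (1.7), $e_m=-\mathcal A^\nu w+K^*p$ with $p$ bounded independently of $\delta$. Hence $\Phi_m=O(\gamma^{2\nu})$.

Suppose that $m\le k\le k_*$ and

$$\|e_k\|^2\ge12\Phi_k+T^2\gamma^{2\nu}. \tag{2.11}$$

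Then $\|Ke_k\|^2\ge\gamma(\|e_k\|^2-\Phi_k)\ge T^2\delta^2$, and (1.7) gives

$$\|r_k-Ke_k\|\le\delta+\tfrac12C\|e_k\|\,\|Ke_k\|\le\tfrac1{20}\|Ke_k\| .$$

Thus $\|r_k\|>\tau\delta$, so that $k<k_*$. Furthermore,

$$\|F'(x_k)e_k-r_k\|\le\tfrac1{10}\|Ke_k\|\le\tfrac2{19}\|r_k\| ,$$

and therefore $\frac{17}{19}\|r_k\|^2\le\|e_k\|\,\|s_k\|$. With (2.1) we obtain

$$\alpha_k\|R_{x_k}^*r_k\|^2\le\tfrac32\|e_k\|^2,\qquad\|R_{x_k}^*r_k-Ke_k\|\le\delta+2C\|e_k\|\,\|r_k\| .$$

Since $e_{k+1}=e_k-\alpha_kK^*R_{x_k}^*r_k$, it follows that

$$\begin{aligned}\frac{\Phi_{k+1}-\Phi_k}{\alpha_k}&\le-2\gamma(\|e_k\|^2-\Phi_k)+2\sqrt{\gamma\Phi_k}\,\big(\delta+2C\|e_k\|\,\|r_k\|\big)+\tfrac32\gamma\|e_k\|^2\\&\le-\tfrac14\gamma\|e_k\|^2+3\gamma\Phi_k+\delta^2+16C^2\|r_k\|^2\Phi_k\\&\le-\delta^2+16C^2\|r_k\|^2\Phi_k .\end{aligned}$$

Let $n\in[m,k_*]$ be the first index at which (2.11) fails. Induction gives

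$$\Phi_n+\delta^2\sum_{k=m}^{n-1}\alpha_k\le3\Phi_m ,$$

so $\|e_n\|^2=O(\gamma^{2\nu})$. Restarting (2.4) at $n$, we arrive at

$$\|e_{k_*}\|^2+\delta^2\sum_{k=m}^{k_*-1}\alpha_k=O(\gamma^{2\nu}).$$

In view of (2.1), this proves (2.10). ■

## 3. A threshold result for linear problems

In this section we consider only the minimal error method, and $F=K$ is a bounded linear operator with non-closed range. Rescaling the equation and $\delta$ does not change the iterates or $k_*$, so let $\|K\|=1$. Put $B=KK^*$, with spectral measure $E$. The spectrum $\sigma(B)\subset[0,1]$ contains 1 and accumulates at 0. We write

$$g(\lambda)=\lambda(1-\lambda),\qquad g_0=\max_{\sigma(B)}g\in(0,\tfrac14],\qquad e_0=x_0-x^\dagger,\qquad\xi=y^\delta-y .$$

For any data, exact or not, the residuals satisfy $r_{k+1}=(I-\alpha_kB)r_k$. Define

$$q_k=(-1)^k\frac{r_k}{\|r_k\|},\qquad\mu_k=\langle Bq_k,q_k\rangle=\frac1{\alpha_k},\qquad v_k=\|(B-\mu_k)q_k\|^2,\qquad G_k=\langle g(B)q_k,q_k\rangle .$$

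Then

$$(B-\mu_k)q_k=\sqrt{v_k}\,q_{k+1},\qquad\frac{\|r_{k+1}\|}{\|r_k\|}=\frac{\sqrt{v_k}}{\mu_k},\qquad\mu_k(1-\mu_k)=v_k+G_k . \tag{3.1}$$

This is Akaike's recursion [1]. The monotonicity of $v_k$ in Lemma 3.1 and the content of Lemma 3.2 go back to [1, 5] and, for positive definite operators in Hilbert space, to [16]. We include proofs, since we need the identities behind them.

**Lemma 3.1.** *Let $r_0\neq0$ and $v_0>0$. Then the iteration never breaks down, $\Delta_k=v_{k+1}-v_k\ge0$, and*

$$v_{k+1}|\mu_{k+2}-\mu_k|\le\Delta_k,\qquad v_k\Delta_k\le g_0G_k,\qquad v_{k+1}G_{k+2}\le v_kG_k+(g_0-2v_k)\Delta_k . \tag{3.2}$$

**Proof.** If $v_k>0$, then $\mu_k>0$ and $r_{k+1}\ne0$ by (3.1). Also $q_{k+1}\perp q_k$ and $\langle Bq_{k+1},q_k\rangle=\sqrt{v_k}$. Hence

$$(B-\mu_{k+1})q_{k+1}=\sqrt{v_k}\,q_k+h_k$$

with $h_k$ orthogonal to $q_k$, $q_{k+1}$ and $Bq_k$. Thus $\Delta_k=\|h_k\|^2$ and

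$$\sqrt{v_{k+1}}\,q_{k+2}=\sqrt{v_k}\,q_k+h_k . \tag{3.3}$$

This gives $v_{k+1}(\mu_{k+2}-\mu_k)=\langle(B-\mu_k)h_k,h_k\rangle$, and so the first estimate. Next,

$$\langle g(B)q_k,h_k\rangle=-\langle B^2q_k,h_k\rangle=-\sqrt{v_k}\,\Delta_k .$$

The Cauchy–Schwarz inequality and $\|g(B)q_k\|^2\le g_0G_k$ give the second estimate. The third follows from (3.3), which yields

$$v_{k+1}G_{k+2}=v_kG_k-2v_k\Delta_k+\langle g(B)h_k,h_k\rangle .\qquad■$$

We call $x^\dagger$ *nondegenerate* if, for exact data, the spectral measure of every $r_k$ has support $\sigma(B)$. This property is generic in the sense of Baire category. To see it, fix $k$ and an open interval $U$ with rational end points that meets $\sigma(B)$. The set of $e_0\in\mathcal N(K)^\perp$ with $v_0>0$ and $E(U)r_k\ne0$ is open. It is not empty: if $v_0>0$ and the largest point of the spectral support of $r_0$ lies in $U$, then this point exceeds every $\mu_j$ and remains in the support. It is dense: on any line through one of its points, $v_0$ and $\|E(U)r_k\|^2$ are rational functions that do not vanish identically. Now intersect over $k$ and $U$.

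**Lemma 3.2.** *Let $x^\dagger$ be nondegenerate and the data exact. Then $G_k\to0$, and there is a $\varphi\in(0,\frac\pi4]$ with*

$$v_k\uparrow v=\sin^2\varphi\cos^2\varphi\ge\tfrac12g_0 .$$

*The sequences $\mu_{2k}$ and $\mu_{2k+1}$ converge to $\sin^2\varphi$ and $\cos^2\varphi$, in some order. In particular, the number (1.10) is $\tau_*=1/\cos\varphi$.*

**Proof.** By Lemma 3.1, $v_k\uparrow v\le\frac14$, $\mu_{2k}\to\mu$ and $\mu_{2k+1}\to\mu'$. Put $Q(\lambda)=(\lambda-\mu)(\lambda-\mu')$. We have

$$\sqrt{v_kv_{k+1}}\,q_{k+2}=(B-\mu_{k+1})(B-\mu_k)q_k .$$

If $|Q|>v$ at a point of $\sigma(B)$, then for a small neighbourhood $U$ of this point the nonzero numbers $\|E(U)q_{2k}\|$ would eventually grow geometrically. This is impossible, so $|Q|\le v$ on $\sigma(B)$.

The compressions of $B$ and $I-B$ to the span of $q_k$ and $q_{k+1}$ have non-negative determinants. This means that $\mu_k\mu_{k+1}\ge v_k$ and $(1-\mu_k)(1-\mu_{k+1})\ge v_k$. Hence $Q(0)=Q(1)=v$, that is, $Q=v-g$. It follows that $\mu+\mu'=1$, $\mu\mu'=v$ and $g_0\le2v$. The remaining assertions follow from (3.1). ■

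The next lemma shows that this two-cycle persists under perturbations, for all later steps.

**Lemma 3.3.** *Let $\frac12g_0\le v\le\frac14$ and $0<\varepsilon\le\frac12v$. Suppose that, for some data with $v_0>0$ and some $N$,*

$$G_N\le\varepsilon,\qquad G_{N+1}\le\varepsilon,\qquad|v_N-v|\le\varepsilon .$$

*Then*

$$G_k\le\frac{2\varepsilon}v\quad(k\ge N),\qquad\sum_{k\ge N}\Delta_k\le\varepsilon+\sqrt{3\varepsilon/v}\,.$$

**Proof.** For $k\ge N$ we have $\frac v2\le v-\varepsilon\le v_k\le\frac14$, and $\sum\Delta_k\le\frac14$. Put $a_k=\max\{v_k-v,0\}$. By (3.2),

$$G_{k+2}\le G_k+\frac{2(v-v_k)\Delta_k}{v_{k+1}}\le G_k+\frac{4\varepsilon}v\Delta_k-8a_k\Delta_k .$$

Summation gives, for $n\ge N$,

$$G_n+G_{n+1}+8\sum_{k=N}^{n-1}a_k\Delta_k\le2\varepsilon+\frac\varepsilon v\le\frac{2\varepsilon}v .$$

Again by (3.2), $\Delta_k\le4G_k\le8\varepsilon/v$. Therefore

$$a_n^2\le a_N^2+\sum_{k=N}^{n-1}(2a_k\Delta_k+\Delta_k^2)\le\varepsilon^2+\frac\varepsilon{2v}+\frac{2\varepsilon}v\le\frac{3\varepsilon}v .$$

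Since $v_n-v_N\le a_n+\varepsilon$, the assertion follows. ■

From now on a superscript $\delta$ marks all quantities that belong to perturbed data. Our negative result needs no genericity.

**Proposition 3.4.** *Let $0<\psi<\frac\pi4$ and $\tau\cos\psi<1$. Suppose that for exact data $v_0>0$ and $v_N>\sin^2\psi\cos^2\psi$ for some $N$. Then there are $c,\delta_0>0$ such that, whenever $\|\xi\|=\delta\le\delta_0$ and $\|K^*\xi\|\le c\delta$, either $k_*=\infty$ or*

$$\|x_{k_*}^\delta-x^\dagger\|\;\|K^*\xi\|\ge(1-\tau\cos\psi)\,\delta^2 . \tag{3.4}$$

**Proof.** Choose $\psi'\in(\psi,\frac\pi4)$ with $v_N>\sin^2\psi'\cos^2\psi'$, and put $c=\sin\psi'-\sin\psi$. For small $\delta$, continuity gives $v_0^\delta>0$, $k_*\ge N$ and $v_N^\delta\ge\sin^2\psi'\cos^2\psi'$. By Lemma 3.1 and (3.1), $\mu_k^\delta\ge\sin^2\psi'$ for all $k\ge N$.

Let $k_*<\infty$, $q=q_{k_*}^\delta$ and $a=\langle q,\xi\rangle/\delta$. Splitting $q$ along $\xi$ and its orthogonal complement, we get

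$$\sin\psi'\le\|K^*q\|\le\sqrt{1-a^2}+c .$$

Thus $|a|\le\cos\psi$. Since $r_{k_*}^\delta=K(x_{k_*}^\delta-x^\dagger)-\xi$, it follows from (1.4) that

$$\langle x_{k_*}^\delta-x^\dagger,K^*\xi\rangle=\delta^2+\langle r_{k_*}^\delta,\xi\rangle\ge(1-\tau\cos\psi)\delta^2 .\qquad■$$

Because $0\in\sigma(B)$, the quotient $\|K^*\xi\|/\|\xi\|$ can be arbitrarily small. So for each small $\delta$, either some data are never stopped or the errors at the stopping index are unbounded. In this case we say that the discrepancy principle *fails* at $x^\dagger$. The noise need not be adapted to $x^\dagger$: for compact $K$, any weakly null sequence of perturbations of norm $\delta$ has this effect.

**Theorem 3.5.** *Let $x^\dagger$ be nondegenerate and let $\tau_*$ be given by (1.10).*

**(a)** *If $\tau<\tau_*$, the discrepancy principle fails at $x^\dagger$.*

**(b)** *If $\tau>\tau_*$, then $k_*<\infty$ for small $\delta$ and $x_{k_*}^\delta\to x^\dagger$. If (1.8) holds with any $\nu>0$, then (2.10) is valid.*

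**Proof.** For (a), apply Proposition 3.4 with $\psi<\varphi$ close to $\varphi$.

For (b), put $\lambda_1=v_0/2$. For small $\delta$ we have $v_0^\delta\ge\lambda_1$. Hence $\lambda_1\le\mu_k^\delta\le1-\lambda_1$ for all $k$, by (3.1). The polynomials $P_k(\lambda)=\prod_{j<k}(1-\lambda/\mu_j^\delta)$ therefore satisfy

$$0\le P_k(\lambda)\le(1-\lambda)^k,\qquad1-P_k(\lambda)\le k\lambda/\lambda_1\qquad(0\le\lambda\le\lambda_1). \tag{3.5}$$

We have $r_k^\delta=P_k(B)(Ke_0-\xi)$. Put $b_k=\|(I-B)^kKe_0\|$. Since $1-\lambda\le\chi_{[0,\lambda_1]}(\lambda)+g(\lambda)/\lambda_1$ on $[0,1]$, we obtain

$$\big(1-\mu_k^\delta-G_k^\delta/\lambda_1\big)\|r_k^\delta\|^2\le\|E([0,\lambda_1])r_k^\delta\|^2\le(\delta+b_k)^2 . \tag{3.6}$$

Let $\varepsilon>0$ be small. By Lemma 3.2 and continuity there is an $N$ such that, for all small $\delta$, the perturbed iteration satisfies the hypotheses of Lemma 3.3, and $\mu_N^\delta,\mu_{N+1}^\delta$ are within $\varepsilon$ of the two limits in Lemma 3.2. Lemma 3.3 and the first estimate in (3.2) then show that

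$$G_k^\delta=O(\varepsilon),\qquad\mu_k^\delta=\sin^2\varphi+O(\sqrt\varepsilon\,)$$

for all $k\ge N$ of one parity, with constants depending only on $v$.

Fix $\tau'\in(\tau_*,\tau)$ and recall that $1-\sin^2\varphi=\tau_*^{-2}$. If $\varepsilon$ is small enough, (3.6) gives $\|r_k^\delta\|\le\tau'(\delta+b_k)$ for these $k$. By spectral theory, $b_k=o(k^{-1/2})$, and $b_k=O(k^{-\nu-1/2})$ under (1.8). Hence $k_*=o(\delta^{-2})$, and $k_*=O(\delta^{-2/(2\nu+1)})$ under (1.8).

The error is now estimated by the usual spectral splitting (cf. [4: Chapter 7]). We have

$$x_k^\delta-x^\dagger=P_k(\mathcal A)e_0+\tilde P_k(\mathcal A)K^*\xi,\qquad\tilde P_k(\lambda)=\frac{1-P_k(\lambda)}\lambda .$$

Let $0<\gamma\le\lambda_1$. We use (3.5) on $[0,\gamma]$, and $\|K(x_{k_*}^\delta-x^\dagger)\|\le(\tau+1)\delta$ on $(\gamma,1]$. This gives

$$\|x_{k_*}^\delta-x^\dagger\|\le\|\chi_{[0,\gamma]}(\mathcal A)e_0\|+\delta\sqrt{k_*/\lambda_1}+(\tau+1)\delta/\sqrt\gamma .$$

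As $e_0\perp\mathcal N(K)$, the choice $\gamma=\delta$ yields convergence. Under (1.8), the choice $\gamma=\delta^{2/(2\nu+1)}$ yields the rate. ■

**Corollary 3.6.** *Let $K$ be any bounded linear operator with non-closed range and $\|K\|=1$.*

**(a)** *For each $\tau<\sqrt2$ the discrepancy principle fails for all $e_0$ in a non-empty open cone in $\mathcal N(K)^\perp$. This cone contains elements that satisfy (1.8) for every $\nu>0$.*

**(b)** *The thresholds $\tau_*$ of the nondegenerate solutions form a dense subset of the interval*

$$\Big[\Big(\frac2{1+\sqrt{1-2g_0}}\Big)^{1/2},\ \sqrt2\,\Big].$$

**Proof.** Let $0<\varphi\le\frac\pi4$ and $v=\sin^2\varphi\cos^2\varphi$. Choose $e_0$ such that $r_0=u\sin\varphi+u'\cos\varphi$. Here $u,u'$ are unit vectors with spectral supports in $[1-\gamma,1]$ and in a compact subset of $(0,\gamma]$, respectively. This $e_0$ satisfies (1.8) for every $\nu$. As $\gamma\to0$, we have $v_0\to v$ and $G_0,G_1\to0$. These three quantities are continuous in $e_0$ and invariant under scaling.

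Taking $\varphi=\frac\pi4$, we obtain (a) from Proposition 3.4 with $N=0$. In (b), the thresholds lie in the interval by Lemma 3.2. If $v\ge g_0/2$, Lemma 3.3 with $N=0$ provides a non-empty open set of $e_0$ on which $\lim v_k$ is as close to $v$ as we wish. This set contains nondegenerate elements. ■

**Remark 3.7.** Proposition 2.1 is false for $\eta=0$ and $\tau=\sqrt2$. Let $B$ have unit eigenvectors $u_\lambda$ for $\lambda=0,\frac14,\frac34,1$. Choose $\xi=-\delta u_0$ and $e_0$ such that $r_0^\delta=\delta(u_0+u_{1/4}+u_{3/4}+u_1)$. Then $\alpha_k=2$ and $\|r_k^\delta\|^2=2\delta^2(1+4^{-k})$ for all $k$, so the iteration is never stopped.

**Remark 3.8.** For linear problems and nondegenerate $x^\dagger$, the threshold can be removed by a two-term version of the rule in [7]. Replace $\|r_k^\delta\|^2$ in the stopping test by

$$\big(\|r_k^\delta\|^{-2}+\|r_{k+1}^\delta\|^{-2}\big)^{-1}=\frac{v_k^\delta}{v_k^\delta+(\mu_k^\delta)^2}\,\|r_k^\delta\|^2 .$$

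By (3.1), the fraction lies between $\lambda_1$ and $1-\mu_k^\delta$. So for any fixed $\tau'>1$, estimate (3.6) bounds this quantity by $\tau'^2(\delta+b_k)^2$ for large $k$ and small $\delta$. At the stopping index, $\|r_k^\delta\|\le\tau\delta/\sqrt{\lambda_1}$. The proof of Theorem 3.5(b) then applies for every $\tau>1$.

## 4. A parameter estimation problem and a deconvolution problem

Our first example is the one of [15: Section 3]. The coefficient $c\in L^2(\Omega)$ in $-\Delta u+cu=f$, with given Dirichlet values, is to be recovered from $u=u(c)\in L^2(\Omega)$. Under the assumptions on the domain and the data made there, (1.7) holds if $u(c)$ is bounded away from zero on $\mathcal B_\rho(c_0)$. For small $\rho$, condition (1.5) follows as in the proof of Theorem 2.3.

If $c^\dagger\in\mathcal B_{\rho/2}(c_0)$, the minimal error method may therefore be stopped with any $\tau>\sqrt2$, and steepest descent with any $\tau>1$. If moreover $(c^\dagger-c_0)/u(c^\dagger)\in H^2\cap H_0^1$, then (1.8) holds with $\nu=\frac12$. Theorem 2.4 gives an error $O(\sqrt\delta\,)$ after $O(1/\delta)$ steps.

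As a second example, let $K$ be the Gaussian convolution on $L^2(\mathbb R^d)$,

$$\widehat{Kx}(\omega)=e^{-|\omega|^2/2}\,\hat x(\omega).$$

Here $\sigma(B)=[0,1]$ and $g_0=\frac14$. Let $x^\dagger-x_0\ne0$ have compact support. Its Fourier transform is analytic, and hence nonzero almost everywhere. The same is true of each $\hat r_k$, which arises from it on multiplication by $e^{-|\omega|^2/2}$ and by a nonzero polynomial in $e^{-|\omega|^2}$. Thus every such solution is nondegenerate, and

$$1.0823\ldots=\frac1{\cos(\pi/8)}\le\tau_*\le\frac1{\cos(\pi/4)}=\sqrt2 .$$

Compactly supported functions meet the open sets in the proof of Corollary 3.6, so neither bound can be improved.

In particular, the minimal error method with $\tau=1.01$ or $\tau=1.05$ fails for every such solution, however smooth it is. Suppose that $\|\xi\|=\delta$ is small and that $\hat\xi$ vanishes for $|\omega|<\Lambda$, with $\Lambda$ large. Then by (3.4), either the iteration is never stopped, or its error is at least a fixed multiple of $\delta e^{\Lambda^2/2}$. Steepest descent converges for the same data and the same $\tau$, uniformly in $\Lambda$, by Theorem 2.3.
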